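# A RESOLUTION LIMIT FOR INFINITE-DIMENSIONAL DIFFUSION MODELS: SATURATION AND DIVERGENCE OF SPARSE NETWORKS TRAINED IN THE HILBERT NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of diffusion models on Hilbert spaces gives Wasserstein rates that eventually stop improving with smoothness. It leaves open whether the estimator or only the proof is responsible. We show that its default estimator, a sparse ReLU network minimizing the unweighted denoising loss, does saturate. Our targets have a density in $[1/2,3/2]$ relative to a Gaussian measure with eigenvalues of order $j^{-2/r_0}$, $0<r_0<1$. The main conditions on the network are that the usual oracle bound tends to zero, and that the width is either unconstrained or outside an exceptional set whose size we bound. With high probability, every global minimizer then outputs exactly zero on all but $o(D_n)$ of the coordinates beyond an index $D_n\approx n^{r_0/2}$. The squared $\mathcal W_1$ error is therefore at least $n^{-(2-r_0)/2}$ up to logarithms, for each such target, including Gaussian ones. Once the output dimension reaches $2D_n$, this error diverges although the score error tends to zero. For sufficiently smooth targets, the same estimator attains the exponent $(2-r_0)/2$ with a modified sampler that uses one extra observation. The lower bound covers that sampler too.

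## 1 INTRODUCTION

Function-space diffusion models are designed to keep working as the resolution of the data increases (Pidstrigach et al., 2024; Lim et al., 2025). A natural loss for them measures the score error in the norm of the ambient Hilbert space, since this loss stays bounded as coordinates are added. It also gives very little weight to high frequencies, which leads to the following question:

*How many coordinates does a score network trained on $n$ observations in the Hilbert norm actually learn?*

**(Estimation error analysis)** Building on Oko et al. (2023) and Okumoto & Suzuki (2022), Anonymous (2026) obtains polynomial rates for infinite-dimensional diffusion models. We call this work *the source paper*. However smooth the target is, its exponent for $\mathcal W_1^2$ is at most $(2-r_0)/4$ for the unweighted loss (Option 1), and at most $(2-r_0)/(2+r_0)$ for the covariance-weighted loss (Option 2). It reaches $(2-r_0)/2$ for a modified estimator, under a Lipschitz hypothesis on the fitted network. It proves no lower bound, and asks which losses due to the covariance are intrinsic. Minimax lower bounds for related problems (Niles-Weed & Berthet, 2022; Ponnoprat & Imaizumi, 2025) give exponents that approach the parametric one as smoothness grows, so they do not explain these ceilings.

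**(Memorization analysis)** Buchanan et al. (2025) compare the training losses of a generalizing denoiser and a partially memorizing one for Gaussian mixtures. Their comparison is the closest precedent for our argument. Ye et al. (2025) bound the loss gap between the empirical and true scores, and the network sizes that suffice to represent them. That memorization can use up capacity needed elsewhere was suggested for language models by Hernandez et al. (2022). We prove such an effect for every minimizer, in networks too small to memorize more than a vanishing fraction of the sample.

**(Stability analysis)** Zhou (2026) constructs accurate scores whose Euler samplers diverge in Wasserstein distance. In our setting, training itself selects the harmful score, and the failure occurs in continuous time.

Under the conditions of Sections 2 and 3, our contributions are as follows.

- We show that minimizers of the Option 1 loss abandon almost all coordinates beyond $n^{r_0/2}$, up to logarithms (Theorem 4.1).
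- We deduce that the exponent $(2-r_0)/2$ cannot be exceeded, and that the generator diverges at higher resolution (Theorem 5.1). For smooth targets, this gives a network class on which Option 2 is consistent and Option 1 is not.
- We attain $(2-r_0)/2$ in $\mathcal W_2^2$ for sufficiently smooth targets by changing the sampler (Theorem 5.2). No Lipschitz hypothesis on the fitted network is needed.

## 2 PRELIMINARIES

### 2.1 Infinite-dimensional diffusion models

Let $H=\ell^2$. The noise covariance is $C=\mathrm{diag}(c_j)$, and the reference measure is $\mu=\mathcal N(0,C_0)$ with $C_0=\mathrm{diag}(c_{0,j})$.

**Assumption 2.1.** *The target is $P_0=\rho_0\mu$ with $1/2\le\rho_0\le3/2$, and $c_j\asymp c_{0,j}\asymp j^{-2/r_0}$ for some $0<r_0<1$.*

Every target in the source paper satisfies this assumption. Fix a continuous schedule $0<\underline\beta\le\beta_t\le\overline\beta$, and put $m_t=\exp(-\int_0^t\beta)$ and $\sigma_t^2=1-m_t^2$. As in that paper, $\underline T=n^{-2}$ and $\overline T=L_T\log n$, where we take $L_T\ge1/\underline\beta$. Time integrals without limits run over $[\underline T,\overline T]$. Thus $m_{\overline T}\le1/n$ and $\int\sigma_t^{-2}dt\lesssim\log n$.

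Let $d$ be the output dimension. For $X_0\sim P_0$ and an independent $Z\sim\mathcal N(0,I_d)$, set
$$X_t=m_tX_{0,[1:d]}+\sigma_tC^{1/2}Z,\qquad h=-2\sigma_t^{-1}C^{1/2}Z,\qquad s(X_t,t)=\mathbb E[h\mid X_t].$$
Then $s=2C\nabla\log p_t$ is the score, where $p_t$ is the density of $X_t$. Given independent observations $X^1,\dots,X^n\sim P_0$, define the Option 1 loss and the score error by
$$\mathcal L_f(x_0)=\int\mathbb E\big[\|f(X_t,t)-h\|^2\mid X_0=x_0\big]dt,\qquad \hat R(f)=\frac1n\sum_{i=1}^n\mathcal L_f(X^i),$$
$$R(f)=\int\mathbb E\|f(X_t,t)-s(X_t,t)\|^2dt .$$
The difference $\mathbb E\mathcal L_f(X_0)-R(f)$ is nonnegative and does not depend on $f$.

Throughout, $n$ is sufficiently large and $\tilde O$ hides powers of $\log n$. Implicit constants do not depend on $n$, $d$ or the network budgets. We write
$$r_*=\frac{2-r_0}{2},\qquad D_n=\big\lceil(n\log^4n)^{r_0/2}\big\rceil,\qquad \Delta_n=\frac{n^{-r_*}}{\log n}.$$

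### 2.2 Class of neural networks and score model

Let $\Phi(L,W,S,B)$ consist of the ReLU networks with $L$ affine layers, hidden widths at most $W$, and at most $S$ nonzero parameters, each of modulus at most $B\ge1$. A score model has two branches:

- a *gradient branch* $g\in\Phi(L_g,W_g,S_g,B_g)$ on the first $d_{\max}\le d$ coordinates;
- a *linear branch* $\ell\in\Phi(L,W,S,B)$ on all $d$ coordinates, which despite its name is a general network.

The output is
$$f_j(x,t)=\mathbf 1_{j\le d_{\max}}\,\mathrm{clip}_{b_j'}\big(g_j(x_{[1:d_{\max}]},t)\big)+\mathrm{clip}_{b_j}\big(\ell_j(x,t)-\lambda x_j\big).$$
Here $\mathrm{clip}_b$ projects onto $[-b,b]$. The thresholds are $b'_j=R_{\rm grad}\sqrt{c_j}\,j^{-1/2-\delta_0}$ and $b_j=R_{\rm linear}\sqrt{c_j\log(en)}$, with fixed positive constants.

The class of the source paper is the case $\lambda=0$. We also allow $\lambda=2$, a skip connection that supplies the stationary score $-2x$ for free. Since $|f_j|\le b_j+b_j'$,
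$$\text{coordinate } j \text{ contributes between } 0 \text{ and } O(c_j\log^2n) \text{ to } \mathcal L_f(x_0),\ \text{for all } f \text{ and } x_0. \tag{1}$$

Write $\mathcal S_W$ for the class with all budgets but $W$ fixed, and $V(W)=\min_{\mathcal S_W}\hat R$. The minimum exists by compactness. A *$\Delta$-minimizer* is an $f\in\mathcal S_W$ with $\hat R(f)\le V(W)+\Delta$.

A hidden unit with no nonzero incoming weight or bias can be deleted. Hence $\mathcal S_W=\mathcal S_\infty$ whenever $W\ge S$.

### 2.3 Samplers

Let $R_n=K_{\rm proj}\sqrt{\log n}$ with $K_{\rm proj}$ a large constant. Outputs are embedded in $H$ by padding with zeros.

**Standard sampler.** With $t=\overline T-u$, solve
$$dY_u=\beta_t\big(Y_u+f(Y_u,t)\big)du+\sqrt{2\beta_tC}\,d\mathsf B_u,\qquad Y_0\sim\mathcal N(0,C_{[1:d]}), \tag{2}$$
until $t=\underline T$, where $\mathsf B$ is a Brownian motion. Project the result radially onto the ball of radius $R_n$. Its law $Q_f^{\rm std}$ is the generator of the source paper.

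**Anchored sampler.** Take one further observation $X'\sim P_0$ and one vector $Z'\sim\mathcal N(0,I_d)$, independent of each other and of the training data. We call this pair the *anchor*, and put $X_t'=m_tX'_{[1:d]}+\sigma_tC^{1/2}Z'$.

Split the coordinates into the blocks $\{1,\dots,k\},\{k+1\},\dots,\{d\}$. For each block $E$, solve the $E$-components of (2), replacing the network inputs outside $E$ by $X'_{t,E^c}$. Finally, clip coordinate $j$ at $R_n\sqrt{c_j}$. The anchor is drawn only once, and $Q_f^{\rm anc}$ is the output law given $f$ and the anchor.

## 3 ADMISSIBLE NETWORK BUDGETS

Fix a base width $W_0$ and define
$$\mathfrak C=SL\log(nLSBd)+S_gL_g\log(nL_gS_gB_gd),\qquad \varepsilon_n=\min_{f\in\mathcal S_{W_0}}R(f)+\frac{\mathfrak C\log^2n}{n}.$$

**Assumption 3.1.** *We have $\varepsilon_n\to0$, $L\ge3$, $B\ge2\vee\max_{j\le d}c_j^{-1/2}$, and $d_{\max}+L=O(n^{r_0/2})$.*

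The first condition says that the usual approximation-plus-entropy bound proves consistency of the score.

We now recall the budgets of the source paper. Its Theorem 5.1 assumes a $\gamma$-smooth density ratio, with coordinatewise smoothness $a_j\asymp j^\eta$ and effective smoothness $a^\dagger>v=(1/p-1/2)_+$. Put
$$\nu=\frac{2(a^\dagger-v)}{2(a^\dagger-v)+\kappa},$$
where $\kappa=9$ for mixed smoothness and $\kappa=\log_23+8a^\dagger/a_1$ for anisotropic smoothness. Note that $\nu\to1$ as $a^\dagger\to\infty$.

**Fact 3.2** (Anonymous, 2026, Lemma D.1 and equations (18)–(21)). *Under the hypotheses of that theorem, for $\lambda=0$ and $d_{\max}\le d\le n$, there are budgets with*
$$d_{\max}=O(\log^{1/\eta}n),\quad L\asymp\log^2n,\quad W_0\asymp d\log^3n,\quad S\asymp d\log^4n,\quad \log B\asymp\log n,$$
*for which $\min_{\mathcal S_{W_0}}R=\tilde O(n^{-\nu})$ and $\mathfrak C=\tilde O(n^{1-\nu}+d)$.*

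We call these the *reference budgets*, taking $B$ as large as Assumption 3.1 requires. They give $\varepsilon_n=\tilde O(n^{-\nu}+d/n)$, so Assumption 3.1 holds whenever $d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. The same orders suffice for $\lambda=2$, since adding $2x$ to $\ell$ costs $2d$ units per layer and $O(dL)$ parameters.

Our argument needs room for three extra units. Call a width $W\ge W_0$ *regular* if
$$\mathbb E[V(W)-V(W+3)]\le\Delta_n .$$
This depends on $n$ and the target, but not on the sample.

**Proposition 3.3** (Oracle inequality and regular widths). *Under Assumption 2.1, with probability $1-O(1/n)$,*
$$R(f)\le2\big(\hat R(f)-V(W_0)\big)+O(\varepsilon_n)\qquad\text{for all }f\in\mathcal S_\infty. \tag{3}$$
*Every measurable $\Delta$-minimizer over $\mathcal S_W$, $W\ge W_0$, has $\mathbb ER(f)\lesssim\varepsilon_n+\Delta$. Every width $W\ge S\vee W_0$ is regular, and at most $O(\varepsilon_n/\Delta_n)$ widths $W\ge W_0$ are not.*

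The proof is in Appendix B. For the reference budgets with $\nu\ge r_*$ and $d\ge D_n$, only a fraction $\tilde O(n^{-r_0/2})$ of the widths in $[W_0,2W_0]$ can fail to be regular.

## 4 SILENT COORDINATES OF THE FITTED SCORE

Call a coordinate $j\in(d_{\max},d]$ *silent* if $\ell_j\equiv0$. For $\lambda=0$, the fitted score is then identically zero in that coordinate. Let $N(f)$ count the coordinates in $(D_n,d]$ that are not silent.

**Theorem 4.1.** *Under Assumptions 2.1 and 3.1, the following holds with probability $1-O(1/n)$. For every $W\ge W_0$, every $\Delta_n$-minimizer $f$ over $\mathcal S_W$ satisfies*
$$N(f)\lesssim L+\log n+n\log n\,\big(\hat R(f)-V(W+3)\big). \tag{4}$$
*In particular, if $W\ge S$, every global minimizer has $N(f)\lesssim L+\log n$.*

*For any sequence of regular widths, the maximum of $N(f)/D_n$ over all $\Delta_n$-minimizers tends to zero in probability.*

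The proof is in Appendix C. With the reference budgets and unconstrained width, only $O(\log^2n)$ coordinates beyond $D_n$ survive. This happens although the class contains a network that approximates all $d$ coordinates.

The location of the threshold is sharp on the polynomial scale. We have $\mathbb E[s_jX_{t,j}]=\mathbb E[h_jX_{t,j}]=-2c_j$, so $\mathbb Es_j^2\gtrsim c_j$. For $\lambda=0$, each silent coordinate therefore adds at least a constant times $c_j$ to $R(f)$. Take the reference budgets with $\nu>r_*$, and $d=n^b$ with $1-\nu\le b<r_0/2$. By Proposition 3.3, the expected fraction of silent coordinates of a global minimizer is $\tilde O(n^{2b/r_0-1})\to0$.

**Proof Sketch.** Silencing coordinate $j$ frees at least one parameter and, by (1), costs $O(c_j\log^2n)$. A single unit with $O(M\log n)$ weights can recognize $M$ training points through noise of constant variance. Adjusting the first output on those points lowers the loss by order $M/n$. The trade is profitable when $c_j\ll1/(n\log^3n)$.

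The difficulty is that a minimizer may already have made such adjustments. We show that every accurate network in the class still admits a constant gain on the average training point. Hence a profitable group of $M$ points always remains.

## 5 ESTIMATION ERROR BOUNDS

**Theorem 5.1** (Lower bounds). *Let Assumptions 2.1 and 3.1 hold and let $W\ge W_0$. Suppose that $W$ is regular or that $d\le D_n$. If $\lambda=2$, suppose also that $\liminf_j|c_{0,j}/c_j-1|>0$. With probability tending to one, every $\Delta_n$-minimizer $f$ over $\mathcal S_W$ has the following properties.*

*(i) **Saturation.** For $Q=Q_f^{\rm std}$, and for $Q=Q^{\rm anc}_f$ with any $k$ and any anchor,*
$$\mathcal W_1^2(P_0,Q)\gtrsim(n\log^4n)^{-(2-r_0)/2}.$$

*(ii) **Divergence.** If $\lambda=0$ and $d\ge2D_n$, then $R(f)\lesssim\varepsilon_n+\Delta_n\to0$, while*
$$\mathcal W_1(P_0,Q_f^{\rm std})\ge(1-o(1))K_{\rm proj}\sqrt{\log n}.$$

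The proof is in Appendix D. The case $\lambda=2$ shows that saturation persists when unlearned coordinates default to the stationary law, for instance when $C_0=C/2$.

The bounds hold for each individual target, and so for $P_0=\mu$. For this target, the centered diagonal Gaussian with the empirical second moments $\hat c_j$ has
$$\mathbb E\mathcal W_2^2\le\sum_j\frac{\mathbb E(\hat c_j-c_{0,j})^2}{c_{0,j}}=\frac{2\operatorname{Tr}C_0}{n}.$$
Option 1 thus loses a factor $n^{r_0/2}$, up to logarithms, even on Gaussian data.

Part (ii) also separates the two losses. Appendix H.1 of the source paper bounds the squared $\mathcal W_1$ risk of Option 2 by $\tilde O(d^{1-2/r_0}+dn^{-\nu}+d^2/n)$. The width enters that bound only through a logarithm, so we may take $W=S$. If $\nu>r_0/2$ and $d=2D_n$, Option 2 converges polynomially, while Option 1 diverges on the same data and the same class.

**Theorem 5.2** (Matching upper bound). *Assume the hypotheses of Fact 3.2. Take the reference budgets, any $W\ge W_0$, $d\asymp n^{r_0/2}$ and $k=\lceil\log^{2/\eta}n\rceil$. Every measurable $\Delta_n$-minimizer $f$ satisfies*
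$$\mathbb E\,\mathcal W_2^2(P_0,Q_f^{\rm anc})=\tilde O\big(n^{-\min\{\nu,\,(2-r_0)/2\}}\big),$$
*where the expectation is over the training data and the anchor.*

The proof is in Appendix E. Since $\mathcal W_1\le\mathcal W_2$, the two theorems match up to logarithms when $\nu\ge r_*$. In that regime, the best exponent over the budgets and samplers covered by Theorem 5.1 is exactly $(2-r_0)/2$, in both squared distances.

**Proof Sketch.** Under either sampler, a silent coordinate solves a scalar equation that does not involve the data. It therefore ends with the wrong scale, and summing over about $D_n$ coordinates gives the lower bound.

For the upper bound, the anchor keeps the inputs outside each block distributed as in training. We can then apply Girsanov's theorem one block at a time. The factor $c_j^{-1}$ in the entropy bound cancels against the factor $c_j$ in the transport cost.

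## 6 CONCLUSION

Sparse networks trained in the Hilbert norm have an effective resolution of about $n^{r_0/2}$ under the conditions above. Beyond it, a parameter lowers the training loss more by memorizing than by representing the score. This gives a real covariance-dependent ceiling on the rate, and it makes the standard generator inconsistent at higher resolution.

**Limitations and future work** Our lower bounds concern a particular estimator and are not minimax bounds. They do not cover Option 2, the radially clipped estimator in Theorem H.7 of the source paper, irregular widths, or budgets for which $\varepsilon_n$ does not vanish. They apply to a training algorithm only if it reaches a $\Delta_n$-minimizer. For the standard sampler alone, the best exponent at high smoothness lies between $(2-r_0)/4$ and $(2-r_0)/2$, and we do not determine it. The anchored sampler needs one network evaluation per block, and we do not analyze time discretization.

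## A BASIC LEMMAS

These two lemmas are used only for Theorem 5.2. In both, $E$ is a finite set of coordinates. The law $P$ on $\mathbb R^E$ has a density in $[1/2,3/2]$ relative to $\mathcal N(0,\Sigma)$, where $\Sigma$ is diagonal and $\Sigma_{jj}\asymp c_j$.

**Lemma A.1** (Girsanov bound; Chen et al., 2023; Anonymous, 2026, Proposition A.4). *Let $P_t$ and $s$ be the forward marginals and the score of $P$. Let $f$ be bounded, continuous, and Lipschitz in $x$ uniformly in $t$. The terminal law $Q$ of (2) on $\mathbb R^E$ satisfies*
$$\mathrm{KL}(P_{\underline T}\|Q)\le\mathrm{KL}\big(P_{\overline T}\|\mathcal N(0,C_E)\big)+\frac{\overline\beta}{4}\int\mathbb E_{P_t}\|C_E^{-1/2}(f-s)\|^2dt.$$

The first term is $O(|E|m_{\overline T}^2)=O(|E|n^{-2})$, by convexity of relative entropy and the formula for the entropy between two Gaussians.

**Lemma A.2.** *Let $\Pi$ clip coordinate $j$ at $R_n\sqrt{c_j}$. For every law $Q$ on $\mathbb R^E$,*
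$$\mathcal W_2^2(P,\Pi_\#Q)\lesssim\operatorname{Tr}(C_E)\big(\log n\cdot\mathrm{KL}(P\|Q)+n^{-2}\big).$$

*Proof.* By Holley & Stroock (1987), the log-Sobolev constant of $P$ is at most three times that of $\mathcal N(0,\Sigma)$. By Otto & Villani (2000), it follows that $\mathcal W_2^2(Q',P)\le6\|\Sigma\|_{\rm op}\mathrm{KL}(Q'\|P)$ for every $Q'$.

Let $p,q$ be densities of $P,Q$ relative to a common measure, and put $\mathsf H^2=\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$. Set $q_1=q\wedge4p$ and $\pi=1-\int q_1$, and let $Q'$ have density $q_1+\pi p$.

On $\{q>4p\}$ we have $q\le4(\sqrt q-\sqrt p)^2$. Hence $\mathrm{TV}(Q,Q')\le\pi\le4\mathsf H^2$. Also,
$$\mathrm{KL}(Q'\|P)\le\chi^2(Q'\|P)=\mathrm{Var}_P(q_1/p)\le\int\frac{(q_1-p)^2}{p}\le9\mathsf H^2 .$$

Now pass from $P$ to $\Pi_\#P$, then to $\Pi_\#Q'$, and then to $\Pi_\#Q$. The first squared distance is $O(n^{-2}\operatorname{Tr}C_E)$, by Gaussian tails and the choice of $K_{\rm proj}$. The second is at most $54\|\Sigma\|_{\rm op}\mathsf H^2$, because $\Pi$ is 1-Lipschitz. The third is at most $4R_n^2\operatorname{Tr}(C_E)\,\pi$, by maximal coupling. ∎

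## B PROOF OF PROPOSITION 3.3

We use the standard covering argument (Schmidt-Hieber, 2020; Oko et al., 2023). By (1), $0\le\mathcal L_f\le U$ for some $U\asymp\log^2n$. Consequently,
$$|\mathcal L_f(x_0)-\mathcal L_{f'}(x_0)|^2\le4U\int\mathbb E\big[\|f-f'\|^2\mid X_0=x_0\big]dt. \tag{5}$$

**A finite net.** Consider one branch, with budgets $L,S,B$. After deleting unused units and padding with zeros, every hidden layer has width $S$. There are then at most $(1+L(S+d+2)^2)^S$ possible supports.

Suppose two parameter vectors have the same support and differ entrywise by at most $\delta$. Changing one layer at a time shows that their outputs at $z$ differ by at most $\delta L(SB)^L(1\vee\|z\|_\infty)$ in each coordinate.

In each branch, use a grid with $\log(1/\delta)$ a large multiple of $L\log(nLSBd)$. Pick one model from each occupied cell. Clipping is 1-Lipschitz, so (5) gives a net in $\mathcal S_\infty$ of log-cardinality $O(\mathfrak C)$ in which every $f$ has a representative $f'$ with
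$$|\mathcal L_f(x_0)-\mathcal L_{f'}(x_0)|\le n^{-2}(1+\|x_0\|). \tag{6}$$
This bound persists if the same function of $t$ is added to $\ell_1$ in both models.

The right side of (6) has expectation $O(n^{-2})$. By Markov's inequality, its sample mean is at most $1/n$ with probability $1-O(1/n)$.

**Concentration.** Let $f^\circ$ minimize $R$ over $\mathcal S_{W_0}$. The variable $\mathcal L_f-\mathcal L_{f^\circ}$ is bounded by $U$ and has mean $R(f)-R(f^\circ)$. By (5), its second moment is at most $8U(R(f)+R(f^\circ))$.

Apply Bernstein's inequality on the net, and then (6). With probability $1-O(1/n)$, all $f\in\mathcal S_\infty$ satisfy
$$\hat R(f)-\hat R(f^\circ)\ge R(f)-R(f^\circ)-\tfrac12\big(R(f)+R(f^\circ)\big)-O(U\mathfrak C/n).$$
Since $V(W_0)\le\hat R(f^\circ)$, this proves (3).

Both $R$ and $\hat R$ lie in $[0,U]$, so the exceptional event contributes $O(U/n)=O(\varepsilon_n)$ to expectations. The bound on $\mathbb ER(f)$ follows.

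Applying (3) to a minimizer over $\mathcal S_\infty$ gives $\mathbb E[V(W_0)-V(\infty)]\lesssim\varepsilon_n$. By telescoping,
$$\sum_{W\ge W_0}\mathbb E[V(W)-V(W+3)]\le3\,\mathbb E[V(W_0)-V(\infty)]\lesssim\varepsilon_n.$$
The summands are nonnegative and vanish for $W\ge S$. This proves both claims about regular widths. ∎

## C PROOF OF THEOREM 4.1

### C.1 The gain available on an average observation

Let $\tau(t)=(1-|t-2|)_+$ and $y(x)=\mathbf 1\{x_1>0\}$. Given a model $f$ and a constant $\alpha\in(0,1]$, define $f^+$ by replacing $\ell_1$ with $\ell_1+\alpha\tau(t)$. Put
$$G_f(x_0)=y(x_0)\big(\mathcal L_f(x_0)-\mathcal L_{f^+}(x_0)\big).$$

**Lemma C.1.** *There are constants $\alpha,\epsilon_0,g_0\in(0,1]$ such that, with probability $1-O(1/n)$, every $f\in\mathcal S_\infty$ with $R(f)\le\epsilon_0$ satisfies $n^{-1}\sum_iG_f(X^i)\ge g_0$.*

*Proof.* **Step 1: the true score.** Write $y=y(X_0)$. Since $h_1-s_1=2m_t\sigma_t^{-2}(X_{0,1}-\mathbb E[X_{0,1}\mid X_t])$, we have
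$$\mathbb E[y(h_1-s_1)]=\frac{m_t}{\sigma_t^2}\,\mathbb E\big[(y(X_0)-y(\bar X_0))(X_{0,1}-\bar X_{0,1})\big],$$
where $\bar X_0$ is a conditionally independent copy of $X_0$ given $X_t$. The integrand on the right is nonnegative.

Compare the triple $(X_t,X_0,\bar X_0)$ with the same triple built from $\mu$. Its relative density is
$$\frac{\rho_0(X_0)\rho_0(\bar X_0)}{\mathbb E_\mu[\rho_0(X_0)\mid X_t]}\ge\frac16 .$$
Under $\mu$, the expectation involves only the first coordinate, and it is positive and continuous in $t\in[1,3]$. Hence
$$\int\tau(t)\,\mathbb E[y(h_1-s_1)]\,dt\ge\kappa_0$$
for a constant $\kappa_0\in(0,1]$.

**Step 2: an accurate model.** Suppose $R(f)\le1$. The difference $e=f_1^+-f_1$ lies in $[0,\alpha\tau]$, and
$$\mathbb EG_f=\int_1^3\mathbb E\big[y\big(2e(h_1-f_1)-e^2\big)\big]dt.$$
If $e\ne\alpha\tau$, then $|\ell_1-\lambda x_1|\ge b_1-1$, and therefore $|f_1|\ge b_1-1-b_1'\ge b_1/2$. Both $\int_1^3\mathbb Eh_1^2\,dt$ and $\int_1^3\mathbb Ef_1^2\,dt$ are $O(1)$. It follows that
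$$\int_1^3\mathbb E\big[\mathbf 1_{e\ne\alpha\tau}|h_1-f_1|\big]dt\le\frac2{b_1}\int_1^3\mathbb E\big[|f_1||h_1-f_1|\big]dt=O(\log^{-1/2}n).$$
Replacing $e$ by $\alpha\tau$ in the linear term, and then $f_1$ by $s_1$, gives
$$\mathbb EG_f\ge2\alpha\Big(\kappa_0-\sqrt{2R(f)}-O(\log^{-1/2}n)-\alpha\Big).$$
Choose $\alpha=\sqrt{2\epsilon_0}=\kappa_0/4$ and $g_0=\alpha\kappa_0/4$. Then $\mathbb EG_f\ge2g_0$ whenever $R(f)\le\epsilon_0$.

**Step 3: uniformity.** The same expansion, conditionally on $X_0$, shows that $|G_f|\lesssim\sqrt{\log n}$ for every $f$. Apply Hoeffding's inequality on the net of Appendix B, and use (6) for both $f$ and $f^+$. With probability $1-O(1/n)$,
$$\sup_{f\in\mathcal S_\infty}\Big|\frac1n\sum_iG_f(X^i)-\mathbb EG_f\Big|\lesssim\sqrt{\frac{\mathfrak C\log n}{n}}+\frac1n .$$
The right side tends to zero by Assumption 3.1. ∎

### C.2 Recognizing a group of observations with one unit

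A *group* is a nonempty cyclic interval in $\{1,\dots,n\}$, so there are at most $n^2$ groups. Write $y_i=y(X^i)$. The weights in the next lemma follow the classical Hebbian rule of adding up the patterns to be stored (cf. Hopfield, 1982).

**Lemma C.2.** *For each $\theta\in(0,1)$ there is a constant $\Lambda$ such that the following holds with probability $1-O(1/n)$, where $\Lambda_n=\lceil\Lambda\log n\rceil$. For every group $I$, there is a linear form*
$$F_I(x)=\sum_{j=2}^{K+1}\frac{w_jx_j}{\sqrt{c_{0,j}}},\qquad K=|I|\Lambda_n,\qquad\|w\|^2\le\frac2{\Lambda_n},$$
*such that*
$$\max_{i\le n}\big|F_I(X^i)-y_i\mathbf 1_{i\in I}\big|\le2\theta,\qquad\mathbb P_{\xi\sim\mathcal N(0,C)}\big(|F_I(\xi)|>\theta\big)\le n^{-4}.$$

*Proof.* Fix $I$ and put $M=|I|$. Define
$$z^i=\big(X_j^i/\sqrt{c_{0,j}}\big)_{j=2}^{K+1},\qquad w=\frac1K\sum_{l\in I}y_lz^l .$$
Let $w^{(i)}$ be the same sum with the term $l=i$ omitted, if it is present. Then
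$$F_I(X^i)=\langle w^{(i)},z^i\rangle+y_i\mathbf 1_{i\in I}\|z^i\|^2/K.$$

Under $\mu^{\otimes M}$, the labels $y_l$ are independent of the vectors $z^l$. Given the labels, $w$ and $w^{(i)}$ are centered Gaussian vectors with covariance at most $MK^{-2}I_K$. Each has squared norm above $2M/K=2/\Lambda_n$ with probability at most $\mathbb P(\chi_K^2>2K)\le e^{-K/8}$. Under $P_0^{\otimes M}$, this probability is at most $(3/2)^Me^{-K/8}\le e^{-\Lambda_n/16}$.

The vector $w^{(i)}$ is independent of $X^i$. Conditionally on it, when $\|w^{(i)}\|^2\le2/\Lambda_n$,
$$\mathbb P\big(|\langle w^{(i)},z^i\rangle|>\theta\big)\le3e^{-\theta^2\Lambda_n/4}.$$
The chi-square tail bound also gives $\mathbb P(|\|z^i\|^2/K-1|>\theta)\le3e^{-\theta^2K/8}$.

For large $\Lambda$, a union bound over the at most $n^3$ pairs $(I,i)$ proves the bounds on $w$ and on $F_I(X^i)$. Finally, $F_I(\xi)$ is centered Gaussian with variance $O(1/\Lambda_n)$. The last claim follows after enlarging $\Lambda$. ∎

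### C.3 Exchanging parameters

Put $m_*=e^{-3\overline\beta}$, so that $m_t\ge m_*$ on $[1,3]$, and take $\theta=m_*/12$. We work on the events of (3), Lemma C.1 and Lemma C.2.

Let $f$ be a $\Delta_n$-minimizer over $\mathcal S_W$ and write $N=N(f)$. By (3), $R(f)\le\epsilon_0$. Assumption 3.1 gives $d_{\max}\le D_n$ and $N\le S\le n$.

We may assume $N\ge2(L+7+\Lambda_n)$, since (4) is otherwise immediate. Set
$$M=\Big\lfloor\frac{N}{2\Lambda_n}\Big\rfloor\ge\frac{N}{4\Lambda_n},\qquad K=M\Lambda_n .$$
Then $K+L+7\le N\le d$.

**Removal.** For each of the $N$ non-silent coordinates beyond $D_n$, set the corresponding row and bias of the last layer of $\ell$ to zero. This frees at least $N$ parameters and changes no other output. Since $c_j\lesssim1/(n\log^4n)$ for $j>D_n$, (1) shows that $\hat R$ increases by at most $O(N/(n\log^2n))$.

**Insertion.** Averaging Lemma C.1 over the $n$ cyclic shifts of an interval of length $M$ yields a group $I$ with
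$$|I|=M,\qquad\sum_{i\in I}G_f(X^i)\ge Mg_0 .$$
Add $\alpha\phi$ to $\ell_1$, where
$$\phi(x,t)=\Big(1-(t-2)_+-(2-t)_+-\big(\tfrac32-2F_I(x)/m_*\big)_+\Big)_+ .$$
This takes three new units in the first hidden layer and one in each later hidden layer. The number of new parameters is at most
$$(K+5)+4+(L-3)+1=K+L+7\le N.$$
The new weight on $x_j$ has modulus $2|w_j|/(m_*\sqrt{c_{0,j}})$, which is at most $c_j^{-1/2}\le B$ because $\|w\|\to0$. All other new parameters have modulus at most $2$. Thus the modified model $\tilde f$ belongs to $\mathcal S_{W+3}$.

**Effect on the loss.** Let $X_0=X^i$ and $t\in[1,3]$, and suppose $|F_I(C^{1/2}Z)|\le\theta$.

- If $y_i\mathbf 1_{i\in I}=1$, then $F_I(X_t)\ge m_*-3\theta=3m_*/4$, so $\phi(X_t,t)=\tau(t)$.
- Otherwise $F_I(X_t)\le3\theta=m_*/4$, so $\phi(X_t,t)=0$.

For $t\notin[1,3]$, both $\phi$ and $\tau$ vanish. The excluded values of $Z$ have probability at most $n^{-4}$. By clipping and Cauchy–Schwarz, they affect the loss by $O(n^{-2}\log n)$.

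The insertion therefore lowers $\hat R$ by at least $n^{-1}\sum_{i\in I}G_f(X^i)-O(n^{-2}\log n)$. Combining the two changes,
$$\hat R(f)-V(W+3)\ge\hat R(f)-\hat R(\tilde f)\ge\frac{g_0N}{4n\Lambda_n}-O\Big(\frac{N}{n\log^2n}+\frac{\log n}{n^2}\Big)\gtrsim\frac{N}{n\log n}.$$
This proves (4). If $W\ge S$, then $V(W+3)=V(W)$, which gives the claim about global minimizers.

For a regular width, the right side of (4) is at most
$$L+\log n+n\log n\,\big(\Delta_n+V(W)-V(W+3)\big).$$
This bound does not depend on $f$, and its expectation is $O(n^{r_0/2})=o(D_n)$. Markov's inequality completes the proof. ∎

## D PROOF OF THEOREM 5.1

With probability tending to one, all $\Delta_n$-minimizers have $N(f)\le D_n/2$. This follows from Theorem 4.1 for regular widths, and it is trivial if $d\le D_n$. Fix such an $f$. Let $J$ consist of the indices in $(D_n,2D_n]$ that are silent or exceed $d$, so that $|J|\ge D_n/2$.

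**Silent coordinates.** Under either sampler, a silent coordinate solves
$$dY_j=\beta_t\big(Y_j+\mathrm{clip}_{b_j}(-\lambda Y_j)\big)du+\sqrt{2\beta_tc_j}\,d\mathsf B_j,\qquad Y_j(0)\sim\mathcal N(0,c_j).$$
If $\lambda=0$, its terminal value is centered Gaussian with variance at least
$$c_j(m_{\underline T}/m_{\overline T})^2\gtrsim c_jn^2. \tag{7}$$

If $\lambda=2$, it agrees with a stationary Ornstein–Uhlenbeck process until $|Y_j|$ reaches $b_j/2$. After division by $\sqrt{c_j}$, the supremum of that process over a unit interval has Gaussian tails. A union bound over $O(\log n)$ intervals shows that the level is reached with probability $o(1)$. The terminal law is thus within $o(1)$ of $\mathcal N(0,c_j)$ in total variation, uniformly in $j$.

**Part (ii).** Let $\pi$ be the probability that the standard sampler ends outside the ball of radius $R_n$ before projection. Testing with the 1-Lipschitz function $\|x\|$ gives
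$$\mathcal W_1(P_0,Q_f^{\rm std})\ge\pi R_n-\mathbb E\|X_0\|. \tag{8}$$
If $d\ge2D_n$, every $j\in J$ is silent. By (7), such a coordinate has variance $\gtrsim n/\log^4n\gg R_n^2$. Hence $\pi\to1$, and (8) proves the divergence. The bound on $R(f)$ follows from (3).

**Part (i).** Let $u_j(x)=\min\{|x_j|/\sqrt{c_j},1\}$ and $\omega(z)=\mathbb E\min\{\sqrt z\,|Z_1|,1\}$. The function $\omega$ increases strictly and continuously from $0$ to $1$. Writing $Qu$ for $\int u\,dQ$, we have $\mu u_j=\omega(c_{0,j}/c_j)$.

For $j\in J$, the mean of $u_j$ under the sampler, before the terminal map, is

- $0$, if $j>d$;
- $1-o(1)$, if $j$ is silent and $\lambda=0$;
- $\omega(1)+o(1)$, if $j$ is silent and $\lambda=2$.

The ratios $c_{0,j}/c_j$ stay in a compact subset of $(0,\infty)$, and for $\lambda=2$ they eventually stay away from $1$. In every case, the mean therefore differs from $\mu u_j$ by at least a constant $\delta_1>0$.

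Coordinatewise clipping at $R_n\sqrt{c_j}$ leaves $u_j$ unchanged. Radial projection changes its mean by at most $\pi$, and if $\pi\ge\delta_1/2$ then (8) already proves the claim. We may thus assume that $|Qu_j-\mu u_j|\ge\delta_1/2$ for all $j\in J$.

The functions $u_j-\mu u_j$ are orthogonal in $L^2(\mu)$ and have norm at most one. Bessel's inequality gives
$$\sum_j|P_0u_j-\mu u_j|^2\le\|\rho_0-1\|_{L^2(\mu)}^2\le\tfrac14 .$$
For any choice of signs, $|J|^{-1/2}\sum_{j\in J}\pm\sqrt{c_j}\,u_j$ is 1-Lipschitz on $H$. Therefore
$$\mathcal W_1(P_0,Q)\ge\frac{\min_{j\in J}\sqrt{c_j}}{\sqrt{|J|}}\Big(\frac{\delta_1|J|}2-\frac{\sqrt{|J|}}2\Big)\gtrsim D_n^{1/2-1/r_0}.$$
Squaring proves (i). ∎

## E PROOF OF THEOREM 5.2

Let $\rho^*=\mathbb E_\mu[\rho_0\mid x_1,\dots,x_k]$ and $\zeta_k=\|\rho_0-\rho^*\|_{L^2(\mu)}$. We first show, using only Assumption 2.1, that every fixed model $f$ satisfies
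$$\mathbb E\,\mathcal W_2^2(P_0,Q_f^{\rm anc})\lesssim k^{2/r_0}\log n\,\big(R(f)+\zeta_k\log n+n^{-2}\big)+d^{1-2/r_0}. \tag{9}$$

**Step 1: reduction to a product law.** Let $P_t^*$ and $s^*$ be the $d$-dimensional forward marginals and the score of $\rho^*\mu$. Let $\mu_t$ be the corresponding marginals of $\mu$. The law $P_t^*$ is a product over the blocks, so $s_E^*$ depends only on $(x_E,t)$.

Leaving the common mass in place and coupling the rest independently gives
$$\mathcal W_2^2(P_0,\rho^*\mu)\le2\int\|x\|^2|\rho_0-\rho^*|\,d\mu\lesssim\zeta_k .$$
The forward coupling and coordinate truncation give $\mathcal W_2^2(\rho^*\mu,P^*_{\underline T})\lesssim n^{-2}+d^{1-2/r_0}$.

**Step 2: comparison of the scores.** Write $\langle\cdot\rangle$ for conditional expectation given $X_t$ when $X_0\sim\mu$. Bayes' formula gives $s=\langle h\rho_0\rangle/\langle\rho_0\rangle$ and $s^*=\langle h\rho^*\rangle/\langle\rho^*\rangle$. Hence
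$$s-s^*=\frac{\langle(h-s^*)(\rho_0-\rho^*)\rangle}{\langle\rho_0\rangle},\qquad\|s^*\|\le3\langle\|h\|\rangle.$$
Since $|\rho_0-\rho^*|\le1$, the inequalities of Jensen and Cauchy–Schwarz yield
$$\mathbb E_{\mu_t}\|s-s^*\|^2\lesssim(\mathbb E\|h\|^4)^{1/2}\zeta_k\lesssim\sigma_t^{-2}\zeta_k .$$
The law of $X_t$ under $P_0$ is at least $\mu_t/2$. Consequently,
$$\int\mathbb E_{\mu_t}\|f-s^*\|^2dt\lesssim R(f)+\zeta_k\log n. \tag{10}$$

**Step 3: one block at a time.** Condition on the anchor and apply Lemma A.1 to a block $E$, with the model $x_E\mapsto f_E(x_E,X'_{t,E^c},t)$. Let $Q_E$ be its terminal law before clipping.

If $x_E\sim P^*_{t,E}$ is independent of the anchor, the law of $(x_E,X'_{t,E^c})$ is at most $\frac94\mu_t$. Averaging over the anchor therefore gives
$$\mathbb E\,\mathrm{KL}(P^*_{\underline T,E}\|Q_E)\lesssim\frac{|E|}{n^2}+\frac1{\min_{j\in E}c_j}\int\mathbb E_{\mu_t}\|f_E-s^*_E\|^2dt.$$

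Given the anchor, both $P^*_{\underline T}$ and $Q_f^{\rm anc}$ are products over the blocks, so their squared transport costs add. Apply Lemma A.2 to each block. The ratio $\operatorname{Tr}(C_E)/\min_{j\in E}c_j$ equals $1$ for singletons and is $O(k^{2/r_0})$ for the first block. Summing, and using (10) and Step 1, proves (9).

**Step 4: decay of $\zeta_k$.** The $\gamma$-smoothness assumption of the source paper provides an orthogonal expansion $\rho_0=\sum_{\mathbf s}\delta_{\mathbf s}(\rho_0)$ over finitely supported multi-indices, with $\|\delta_{\mathbf s}(\rho_0)\|_{L^1(\mu)}\lesssim2^{-\gamma(\mathbf s)}$. Here $\gamma(\mathbf s)$ is $\sum_ja_j\mathbf s_j$ in the mixed case and $\max_ja_j\mathbf s_j$ in the anisotropic case, and $(a_j)$ is nondecreasing.

The function $\rho^*$ retains exactly the terms with $\mathbf s$ supported in $\{1,\dots,k\}$. Every other term has $\gamma(\mathbf s)\ge a_{k+1}$. Thus
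$$\zeta_k^2\le\|\rho_0-\rho^*\|_{L^1(\mu)}\lesssim2^{-a_{k+1}/2}\sum_{\mathbf s}2^{-\gamma(\mathbf s)/2}.$$

In the mixed case, the sum equals $\prod_j(1-2^{-a_j/2})^{-1}<\infty$. In the anisotropic case, $a^\dagger=(\sum_ja_j^{-1})^{-1}>0$ forces $\eta>1$. The number of indices with $\gamma(\mathbf s)\le z$ is then at most $(1+z/a_1)^{O(z^{1/\eta})}=e^{o(z)}$, so the sum is again finite.

Since $a_{k+1}\gtrsim\log^2n$, we obtain $\zeta_k\le n^{-2}$.

Finally, Proposition 3.3 and Fact 3.2 give $\mathbb ER(f)=\tilde O(n^{-\nu}+d/n+\Delta_n)$. For $d\asymp n^{r_0/2}$, both $d/n$ and $d^{1-2/r_0}$ have order $n^{-r_*}$. Taking the expectation of (9) over the training data completes the proof. ∎
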